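\documentclass{article}

\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}

\newcommand{\argmax}{\operatorname*{argmax}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\idle}{\mathsf{o}}
\newcommand\myeq[2]{\stackrel{\mathclap{(#1)}}{#2}}

\title{Fictitious Play for Concave Utility Reinforcement Learning:\\ the Exact Rate of the Exploitability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Concave Utility Reinforcement Learning (CURL) maximizes a concave function of the occupancy measure of a policy. It is a monotone potential Mean-Field Game (MFG), in which Fictitious Play (FP) coincides with Frank-Wolfe. Geist et al.\ deduced from this that, for Lipschitz rewards, the exploitability after $T$ iterations is $O(1/\sqrt T)$. We determine the true worst-case rate. With the same algorithm and assumptions, the exploitability of the last iterate is at most $C_F(\ln T+3)/T$, where $C_F$ is the curvature constant of the utility, and the leading constant $1$ is optimal. The logarithm is present even in small problems: we build one game, with one state and $52$ actions, in which best responses are always unique and the exploitability is of order $\ln T/T$ infinitely often. So the $O(1/T)$ rate of continuous-time FP fails in discrete time, even with a constant depending on the game. We also prove an $O(\ln T/T)$ rate for unsmoothed entropy maximization and marginal matching, whose rewards are not Lipschitz.
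\end{abstract}

\section{Introduction}
\label{sec:introduction}

Concave Utility Reinforcement Learning (CURL) asks for a policy whose discounted occupancy measure maximizes a concave function $F$~\citep{hazan,zhang}. A linear $F$ gives ordinary RL, while nonlinear ones model exploration, imitation or competing objectives. \citet{geist} showed that the solutions are the Nash equilibria of the Mean-Field Game (MFG) with reward $\nabla F$. A policy can then be judged by its exploitability $\phi$, the most that one agent can gain by deviating from it. Unlike suboptimality, this quantity can be computed without knowing the optimum.

Fictitious Play (FP) solves such a game by repeatedly mixing a best response into the population. In continuous time, its exploitability is $O(1/t)$, as shown by \citet{perrin}, who conjectured a rate $O(1/\sqrt T)$ in discrete time. \citet[Thm.~3]{geist} proved such a rate for CURL: if the reward is $\beta$-Lipschitz and the set of occupancy measures has diameter $R$, the policy $\pi_T$ obtained with the Frank-Wolfe (FW) step sizes satisfies
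\begin{equation}
\phi(\pi_T)\le \frac{2\beta R^2}{\sqrt{T+1}}+\frac{2\beta R^2}{T+1}.
\label{eq:old}
\end{equation}
This leaves a factor $\sqrt T$ between discrete and continuous time.

We show that the correct factor is $\ln T$. In the setting of Eq.~\eqref{eq:old}, we prove (Thm.~\ref{thm:upper})
\begin{equation}
\phi(\pi_T)\le C_F\,\frac{\ln T+3}{T}\le \beta R^2\,\frac{\ln T+3}{T},
\label{eq:new}
\end{equation}
with $C_F$ the curvature constant of $F$. We then give two lower bounds. First, the worst case over all games with a given curvature constant is $(1+o(1))C_F\ln T/T$ (Thm.~\ref{thm:constant}). Second, there is a single finite game on which $\limsup_T T\phi(\pi_T)/\ln T>0$, with no ties between best responses (Thm.~\ref{thm:fixed}). The upper bound, with an initial term, and the second lower bound also hold for classic FP with uniform averaging. For that algorithm we can moreover treat entropy and Kullback-Leibler utilities (Thm.~\ref{thm:entropy}), which appear in the experiments of~\citep{geist} but are not covered by Eq.~\eqref{eq:old}.

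\section{Background and Related Works}
\label{sec:background}

Norms are Euclidean unless indicated otherwise. We write $x_+=\max(x,0)$, $e_a$ for the basis vector of index $a$, and $H_n=\sum_{i=1}^n 1/i\le 1+\ln n$. Consider a discounted Markov Decision Process (MDP) with finite state space $\states$, finite action space $\actions$ and a fixed initial distribution. The normalized state-action occupancy measures of its policies form a polytope $M$ of probability vectors. An element $\mu\in M$ has state marginal $\rho(s)=\sum_a\mu(s,a)$ and is induced by the policy $\pi(a|s)=\mu(s,a)/\rho(s)$.

\subsection{CURL as a Mean-Field Game}

Let $F$ be concave and differentiable. CURL is the problem $\max_{\mu\in M}F(\mu)$. In the associated MFG, an agent facing the population $\mu$ receives the reward $\nabla F(\mu)\in\R^{\states\times\actions}$.

\textbf{Exploitability.} For a policy $\pi$ with occupancy measure $\mu$, the exploitability is
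\[
\phi(\pi)=\max_{\nu\in M}\langle\nabla F(\mu),\nu-\mu\rangle .
\]
In optimization, it is called the FW gap at $\mu$.

\textbf{Curvature.} Let $D(\mu',\mu)=F(\mu)+\langle\nabla F(\mu),\mu'-\mu\rangle-F(\mu')\ge0$. The curvature constant~\citep{jaggi} is
\[
C_F=\sup\Big\{\tfrac{2}{\eta^2}\,D\big(\mu+\eta(\nu-\mu),\mu\big)\;:\;\mu,\nu\in M,\ 0<\eta\le1\Big\}.
\]
It is subadditive in $F$. If $\nabla F$ is $\beta$-Lipschitz and $M$ has diameter $R$, then $C_F\le\beta R^2$.

\subsection{Fictitious Play}

Take $W_0\ge0$ and weights $w_t>0$, and set $W_{t+1}=W_t+w_t$ and $\eta_t=w_t/W_{t+1}$. From $\mu_0\in M$, FP iterates
\begin{equation}
\nu_t\in\argmax_{\nu\in M}\langle\nabla F(\mu_t),\nu\rangle,\qquad \mu_{t+1}=(1-\eta_t)\mu_t+\eta_t\nu_t .
\label{eq:fp}
\end{equation}
Equivalently, $W_{t+1}\mu_{t+1}=W_t\mu_t+w_t\nu_t$. We write $\rho_t$ and $\pi_t$ for the marginal and the policy of $\mu_t$, and $\phi_t=\phi(\pi_t)$. Two choices are standard.
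\begin{itemize}
\item \textbf{Uniform weights:} $w_t=1$, $W_t=t+1$ and $\eta_t=\frac1{t+2}$. This is classic FP~\citep[Alg.~2]{geist}.
\item \textbf{FW weights:} $w_t=t+1$, $W_t=\frac{t(t+1)}2$ and $\eta_t=\frac2{t+2}$. This is the algorithm of Eq.~\eqref{eq:old}; our $\eta_t$ is written $\eta_{t+1}$ in~\citep{geist}.
\end{itemize}

\subsection{Related Works}

\textbf{FP and FW.} Eq.~\eqref{eq:old} is obtained by bounding the exploitability through the square root of the suboptimality. The same rate appears in~\citep{bonnans} for continuous potential MFGs, and the same conversion is used for the last iterate in recent work~\citep[Rem.~3]{chayti}. \citet{jaggi} proved that \emph{some} iterate among the first $T$ has gap $O(C_F/T)$, which does not control $\pi_T$. The faster last-iterate rates that we know of need more structure. \citet{lavigne} treat second-order MFGs, using the regularity of the control cost. \citet{hough} obtains $O(1/T)$ for cocoercive operators on strongly convex sets, whereas $M$ is a polytope. Closest to our setting, \citet{harks} obtains $O(1/T)$ on polytopes, with an instance-dependent constant, for monotone $C^1$ operators whose Jacobian at the solution is coercive along the optimal face. Our upper bounds need no such coercivity, and Thm.~\ref{thm:fixed} shows that his rate does not extend to all monotone Lipschitz rewards, even potential ones. Without a potential, FP can converge at an arbitrarily slow polynomial rate, already in zero-sum games~\citep{abernethy}.

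\textbf{Last iterates of subgradient methods.} FW is dual to mirror descent~\citep{bach}, and our upper bounds take their main tool from that side. It is the comparison of successive suffix averages due to \citet{shamir}, which has a weighted form in~\citep{lin}. For subgradient descent, the resulting logarithm is necessary in high dimension~\citep{harvey,zamani}, and it can be removed by steps that depend on the horizon~\citep{jain,zamani}. The latter idea is behind Thm.~\ref{thm:upper}(iii). \citet{beretta} showed that, for constant steps, the logarithm also disappears in every fixed dimension. By Thm.~\ref{thm:fixed}, FP behaves differently. Designing an objective around a prescribed FW trajectory was done before by \citet{bolte}, with other means, to show that the iterates may fail to converge.

\section{FP Converges at Rate $\ln T/T$}
\label{sec:upper}

We first express the last exploitability through sums over final segments of the run. We bound these sums for utilities of finite curvature, and then for entropic ones.

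Let $F_t=F(\mu_t)$, and let $A_t(\mu)=F_t+\langle\nabla F(\mu_t),\mu-\mu_t\rangle$ be the tangent of $F$ at $\mu_t$. Define
\[
U_t=\max_{\nu\in M}A_t(\nu)=A_t(\nu_t)=F_t+\phi_t,\qquad \delta_t=W_{t+1}D(\mu_{t+1},\mu_t).
\]
Fix $T\ge1$, write $W=W_{T+1}$, and for $0\le k\le T$ set
\[
V_k=W-W_k=\sum_{t=k}^Tw_t,\qquad E_k=\sum_{t=k}^Tw_t(U_t-U_k).
\]

\begin{prop}
\label{prop:identity}
Let $F$ be concave and differentiable at the iterates. Then
\begin{equation}
W_T\phi_T=W_0\phi_0+\sum_{t=0}^{T-1}\delta_t+\frac{W_0}{V_0}E_0+W\sum_{k=0}^{T-1}\Big(\frac1{V_{k+1}}-\frac1{V_k}\Big)E_k,
\label{eq:identity}
\end{equation}
and $E_k\le\sum_{t=k}^T\delta_t$ for all $k$.
\end{prop}
\begin{proof}
By definition of $D$, we have $F_{t+1}=F_t+\eta_t\phi_t-D(\mu_{t+1},\mu_t)$, that is,
\begin{equation}
W_{t+1}F_{t+1}=W_tF_t+w_tU_t-\delta_t.
\label{eq:step}
\end{equation}
Consider the suffix average $\bar U_k=V_k^{-1}\sum_{t=k}^Tw_tU_t=U_k+E_k/V_k$. From $V_k\bar U_k=w_kU_k+V_{k+1}\bar U_{k+1}$ we get
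\[
\bar U_{k+1}-\bar U_k=\frac{w_k}{V_{k+1}}(\bar U_k-U_k)=\Big(\frac1{V_{k+1}}-\frac1{V_k}\Big)E_k .
\]
So the last term of Eq.~\eqref{eq:identity} equals $W(U_T-\bar U_0)$. Summing Eq.~\eqref{eq:step} over $t<T$ gives
\[
V_0\bar U_0=W_TF_T+w_TU_T-W_0F_0+\sum_{t<T}\delta_t=WU_T-W_T\phi_T-W_0F_0+\sum_{t<T}\delta_t .
\]
Adding $W_0\bar U_0=W_0U_0+W_0E_0/V_0$ and rearranging yields Eq.~\eqref{eq:identity}. For the inequality,
\[
W_kF_k+\sum_{t=k}^T(w_tU_t-\delta_t)\myeq{a}{=}WF_{T+1}\myeq{b}{\le}WA_k(\mu_{T+1})\myeq{c}{=}W_kF_k+\sum_{t=k}^Tw_tA_k(\nu_t)\le W_kF_k+V_kU_k,
\]
where \emph{(a)} sums Eq.~\eqref{eq:step}, \emph{(b)} is concavity, and \emph{(c)} holds because $A_k$ is affine.
\end{proof}

\textbf{Finite Curvature.} The next result contains Eq.~\eqref{eq:new}. Its proof only needs $M$ to be compact and convex.

\begin{theorem}
\label{thm:upper}
Let $F$ be concave with $C_F<\infty$. For any weights, any best responses and any $T\ge1$,
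\begin{equation}
\phi(\pi_T)\le\frac{W_0}{W_T}\phi(\pi_0)+\frac{C_F}2\left[\frac{w_T}{W_{T+1}}+\frac1{W_T}\sum_{t=0}^{T-1}\Big(\frac{w_t^2}{W_{t+1}}+\frac{w_t^2}{W_{T+1}-W_{t+1}}\Big)\right].
\label{eq:general}
\end{equation}
In particular:
\begin{enumerate}[(i)]
\item with FW weights, $\phi(\pi_T)\le C_F(\ln T+3)/T$;
\item with uniform weights, $\phi(\pi_T)\le\big(\phi(\pi_0)+C_F(1+\ln(T+1))\big)/(T+1)$;
\item with $W_0=0$ and the horizon-dependent weights $w_t=\min(t+1,T+1-t)$, $0\le t\le T$, we have $\phi(\pi_T)\le12C_F/T$.
\end{enumerate}
\end{theorem}
\begin{proof}
The coefficients of the $E_k$ in Eq.~\eqref{eq:identity} are nonnegative, so we may substitute $E_k\le\sum_{t=k}^T\delta_t$. For $t<T$, the total coefficient of $\delta_t$ is then $1+\frac{W_0}{V_0}+\frac W{V_{t+1}}-\frac W{V_0}=\frac W{V_{t+1}}$. That of $\delta_T$ is $\frac{W_0}{V_0}+\frac W{w_T}-\frac W{V_0}=\frac{W_T}{w_T}$. Eq.~\eqref{eq:general} follows from
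\[
\delta_t\le\frac{C_Fw_t^2}{2W_{t+1}}\qquad\text{and}\qquad\frac W{W_{t+1}V_{t+1}}=\frac1{W_{t+1}}+\frac1{V_{t+1}}.
\]

(i) For $t<T$, we have $w_t^2/W_{t+1}\le2$ and
\[
\frac{w_t^2}{V_{t+1}}=\frac{2(t+1)^2}{(T-t)(T+t+3)}\le\frac{t+1}{T-t}=\frac{T+1}{T-t}-1 .
\]
The sum in Eq.~\eqref{eq:general} is thus at most $(T+1)H_T+T$. Hence $\phi_T\le C_F\big(\frac1{T+2}+\frac{H_T}T+\frac1{T+1}\big)\le C_F\frac{\ln T+3}{T}$.

(ii) The sum equals $H_{T+1}-1+H_T$, so the bracket is at most $2H_{T+1}/(T+1)$.

(iii) The weights start and end at $1$ and change by at most $1$ per step. For $t<T$, this gives $W_{t+1}\ge w_t^2/2$ and $V_{t+1}\ge\max(1,w_t(w_t-1)/2)\ge w_t^2/4$. The bracket is therefore at most $(1+6T)/W_T$, and $W_T=\lfloor(T+2)^2/4\rfloor-1\ge T(T+3)/4$.
\end{proof}

\textbf{Entropic Utilities.} Now let $\lambda>0$ and
\begin{equation}
F(\mu)=\langle\mu,r\rangle-\lambda\langle\rho,\ln\rho\rangle .
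\label{eq:entropy}
\end{equation}
The case $r=0$ is pure exploration, which \citet{hazan} analyze after smoothing the entropy. The case $r(s,a)=\lambda\ln\rho_*(s)$, for a positive target $\rho_*$, is state marginal matching~\citep{lee}. The curvature constant is infinite in general, but $E_k$ can be bounded directly. The positivity assumption below holds for the uniform initial policy once unreachable states are deleted.

\begin{theorem}
\label{thm:entropy}
Let $F$ be given by Eq.~\eqref{eq:entropy}, and assume that $\rho_{\min}=\min_s\sum_a\mu_0(s,a)>0$. With uniform weights, for all $T\ge1$,
\[
\phi(\pi_T)\le\frac{\phi(\pi_0)+\lambda|\states|\big(4+4\ln(T+1)+\ln(1/\rho_{\min})\big)}{T+1}.
\]
\end{theorem}
\begin{proof}
By scaling, assume $\lambda=1$. Let $q_t$ be the state marginal of $\nu_t$ and let $N_t=W_t\rho_t$, so that $N_{t+1}=N_t+q_t$. All $\rho_t$ are positive, so Prop.~\ref{prop:identity} applies, with $A_t(\mu)=\langle\mu,r\rangle-\langle\rho,\ln\rho_t\rangle$ on $M$.

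We start with $\delta_t$. Since $\langle N_t,\ln(N_{t+1}/N_t)\rangle\le\sum_sq_t(s)=1\le W_{t+1}\ln(W_{t+1}/W_t)$,
\[
\delta_t=\Big\langle N_{t+1},\ln\frac{N_{t+1}}{N_t}\Big\rangle-W_{t+1}\ln\frac{W_{t+1}}{W_t}\le\Big\langle q_t,\ln\frac{N_{t+1}}{N_t}\Big\rangle\le\sum_s\ln\frac{N_{t+1}(s)}{N_t(s)}.
\]
Telescoping gives $\sum_{t<T}\delta_t\le|\states|\ln((T+1)/\rho_{\min})$.

Next, $U_t-U_k\le A_t(\nu_t)-A_k(\nu_t)=\langle q_t,\ln(\rho_k/\rho_t)\rangle$, so
\begin{equation}
E_k\le\sum_{t=k}^T\ln\frac{W_t}{W_k}-\sum_s\sum_{t=k}^Tq_t(s)\ln\frac{N_t(s)}{N_k(s)}.
\label{eq:Ek}
\end{equation}
Let $I(x)=\int_0^{x_+}\ln(1+y)\,dy$, a convex function on $\R$. By comparison with an integral, the first sum is at most $W_kI(V_k/W_k)$. For the second, fix $s$ and let $\Delta(s)=\sum_{t=k}^Tq_t(s)$. Because $q_t(s)\le1$, every $y$ between $N_t(s)-N_k(s)$ and $N_{t+1}(s)-N_k(s)$ satisfies $(y-1)_+\le N_t(s)-N_k(s)$. Therefore
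\[
\sum_{t=k}^Tq_t(s)\ln\frac{N_t(s)}{N_k(s)}\ge\int_0^{\Delta(s)}\ln\Big(1+\frac{(y-1)_+}{N_k(s)}\Big)dy=N_k(s)\,I\Big(\frac{\Delta(s)-1}{N_k(s)}\Big).
\]
We have $\sum_sN_k(s)=W_k$ and $\sum_s\Delta(s)=V_k$. Jensen's inequality in Eq.~\eqref{eq:Ek}, followed by convexity of $I$, gives
\[
E_k\le W_k\Big[I\Big(\frac{V_k}{W_k}\Big)-I\Big(\frac{V_k-|\states|}{W_k}\Big)\Big]\le|\states|\ln\Big(1+\frac{V_k}{W_k}\Big)\le|\states|\frac{V_k}{W_k}.
\]
In Eq.~\eqref{eq:identity}, the third term is thus at most $|\states|$, and the fourth is at most
\[
|\states|\sum_{k=0}^{T-1}\frac{T+2}{(k+1)(T-k)}=2|\states|\frac{T+2}{T+1}H_T\le3|\states|H_T .
\]
Adding these bounds and dividing by $W_T=T+1$ concludes the proof.
\end{proof}

\section{The Logarithm is Necessary}
\label{sec:lower}

Our examples have a single state. Then $M$ is the simplex over actions, $R=\sqrt2$, and the best responses are the distributions supported on the largest entries of the reward. In each example we prescribe a sequence of actions and add two potentials. The first has small curvature. It raises the exploitability by $\ln T$ step sizes, but the prescribed actions are only approximate best responses for it. The second gives the prescribed action a bonus of the order of one step size, which makes it an exact best response.

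\subsection{The Leading Constant}

\begin{theorem}
\label{thm:constant}
For every large $T$, there are a one-state MDP with $T+2$ actions, an initial policy, and a concave $F$ with Lipschitz gradient and $C_F\le1$, such that FP with FW weights has unique best responses up to time $T$ and
\[
\phi(\pi_T)\ge(1-o(1))\frac{\ln T}T .
\]
\end{theorem}
\begin{proof}
Write $L=\ln T$ and $\varepsilon=1/(T+1)$. The actions are $a_{-1},a_0,\dots,a_T$. Let $\mu_0=e_{a_{-1}}$ and define $\mu_t$ by the averaging step of Eq.~\eqref{eq:fp} with $\nu_t=e_{a_t}$. Thus $\mu_t(a_i)=w_i/W_t$ for $0\le i<t$. We build $F$ so that this is the run of FP.

\emph{The bonus.} For $0\le i\le T$, let $y_i(\mu)=\mu(a_{i-1})-\mu(a_i)$. Let $\chi$ be a primitive of $x\mapsto\min(x_+/2,\varepsilon)$, and define the concave function $G=-\sum_i\chi(y_i)$. For $0\le t\le T$, we have $y_t(\mu_t)\ge2\varepsilon$, since this number is $1$ for $t=0$ and $2/(t+1)$ otherwise. As the weights increase, $y_i(\mu_t)\le0$ for $i\ne t$. Hence
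\begin{equation}
\nabla G(\mu_t)=\varepsilon(e_{a_t}-e_{a_{t-1}}).
\label{eq:bonus}
\end{equation}
The remainder $\chi(x+h)-\chi(x)-\chi'(x)h$ is always at most $\min(h^2/4,\varepsilon|h|)$. If $|x|>2\sqrt\varepsilon$, it vanishes for $|h|\le\sqrt\varepsilon$, so it is at most $\sqrt\varepsilon h^2$ for every $h$. On the simplex, $\|y\|_1\le2$ and $\|y\|\le\sqrt2$. In particular, the coordinates of $y(\mu)$ that are at most $2\sqrt\varepsilon$ in absolute value form a vector of norm at most $2\varepsilon^{1/4}$. Treating these coordinates and the others separately,
\[
C_G\le\tfrac12\big(\sqrt2+2\varepsilon^{1/4}\big)^2+16\sqrt\varepsilon=1+o(1).
\]

\emph{The slow potential.} Let $\zeta=L^6/T$ and $\tau_t=(1-\zeta)W_t/W_{T+1}$ for $0\le t\le T+1$. Let $\psi(\tau)=-\ln(1-\tau)$ and $\psi_t=\psi(\tau_t)\in[0,L]$. For $1\le k\le T$, define
\[
p_k(\tau)=\begin{cases}\psi(\tau)+(1-2\tau/\tau_k)/L&\text{if }\tau<\tau_k,\\ \psi_k+1&\text{if }\tau\ge\tau_k.\end{cases}
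\]
For $t\ge0$, let $r_k(a_t)$ be the mean of $p_k$ on $[\tau_t,\tau_{t+1}]$, and let $r_k(a_{-1})=r_k(a_0)$. For $1\le t\le T$, the number $\langle r_k,\mu_t\rangle$ is the mean of $p_k$ on $[0,\tau_t]$. When $k=t$, it is also the mean of $\psi$ on that interval. Since $(1-\tau)(\psi(\tau)-\psi_k)$ is a primitive of $\psi_k+1-\psi(\tau)$, integration gives
\[
\langle r_k-r_t,\mu_t\rangle=\begin{cases}(1-\tau_t/\tau_k)/L&\text{if }k\ge t,\\ (1-\tau_t)(\psi_t-\psi_k)/\tau_t&\text{if }k\le t.\end{cases}
\]
As $\psi'\le1/\zeta$ on $[0,1-\zeta]$, both expressions are at least $\frac\zeta L|\psi_k-\psi_t|$.

With $\theta=L^3/T$, consider the concave soft minimum $\Psi(\mu)=-\theta\ln\sum_{k=1}^T\exp(-\langle r_k,\mu\rangle/\theta)$. Its second derivative in the direction $\nu-\mu$ is $-1/\theta$ times a variance of the numbers $\langle r_k,\nu-\mu\rangle$. The entries of the $r_k$ lie in $[-1,L+1]$, so $C_\Psi\le(L+2)^2/\theta=O(T/L)$.

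Fix $1\le t\le T$ and write $\nabla\Psi(\mu_t)=\sum_k\alpha_kr_k$, with $\alpha$ the distribution proportional to $\exp(-\langle r_k,\mu_t\rangle/\theta)$. We have $\langle r_k-r_t,\mu_t\rangle=\theta\ln(\alpha_t/\alpha_k)\le-\theta\ln\alpha_k$, and the entropy of $\alpha$ is at most $L$. Therefore
\begin{equation}
\sum_k\alpha_k\langle r_k-r_t,\mu_t\rangle\le\theta L\qquad\text{and}\qquad\sum_k\alpha_k|\psi_k-\psi_t|\le\frac{\theta L^2}\zeta=\frac1L .
\label{eq:concentration}
\end{equation}
All entries of $r_k$ are at most $\psi_k+1$, while $r_k(a_t)\ge\min(\psi_k,\psi_t)-1/L$. So the entry of $a_t$ in $\nabla\Psi(\mu_t)$ is within $1+2/L$ of the largest one. For $t=0$ the same holds with $1+3/L$, because $\nabla\Psi(\mu_0)=\nabla\Psi(\mu_1)$, $r_k(a_0)\ge-1/L$ and $\psi_1\le1/L$.

\emph{The game.} Let $F=G+\frac{\varepsilon}{1+4/L}\Psi$, so that $C_F\le1+o(1)$. By Eq.~\eqref{eq:bonus} and the previous paragraph, $a_t$ is the unique best response to $\mu_t$ for $0\le t\le T$. At time $T$, we have $r_k(a_T)=\psi_k+1$ for all $k$, and $\langle r_T,\mu_T\rangle\le\int_0^1\psi=1$. Eq.~\eqref{eq:concentration} and $1-\tau_T\le2\zeta$ then give
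\[
\langle\nabla\Psi(\mu_T),e_{a_T}-\mu_T\rangle\ge\psi_T-\tfrac1L-\theta L\ge L-O(\ln L).
\]
The corresponding term for $G$ is nonnegative, so $\phi_T\ge(1-o(1))L/T$. Dividing $F$ by $\max(1,C_F)$ leaves the run unchanged and proves the result.
\end{proof}

\subsection{A Single Finite Game}

In Thm.~\ref{thm:constant}, the game grows with the horizon. This leaves open whether each finite game has a rate $O(1/T)$ with its own constant. The answer is negative.

\begin{theorem}
\label{thm:fixed}
There is an absolute constant $c>0$ with the following property. Consider the MDP with one state and $52$ actions. Fix either uniform or FW weights, a number $\beta>0$ and an infinite set $\mathcal T$ of horizons. Then there are an initial policy and a concave $F$ with $\beta$-Lipschitz gradient such that FP has a unique best response at every iteration and
\[
\phi(\pi_T)\ge c\,\beta R^2\,\frac{\ln T}T\qquad\text{for infinitely many }T\in\mathcal T .
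\]
\end{theorem}

Since $\mathcal T$ is arbitrary, it follows that on this MDP the worst case over utilities and initial policies is at least $c\beta R^2\ln T/T$ for \emph{all} large $T$.

The proof has three steps. We build an episode during which the largest reward grows like the logarithm of the episode's length (Prop.~\ref{prop:episode}). We place infinitely many episodes in one potential (Prop.~\ref{prop:glue}). Finally, we add the bonus.

We use a set $\Sigma=\{\ta_0,\ta_1,\tb_0,\tb_1,\idle\}$ of five \emph{types} of actions. The first four index the coordinates of $\R^4$. The type $\idle$ is called idle, and $e_\idle=0$. For $p\in\R^4$, we write $p(\sigma)=\langle p,e_\sigma\rangle$, and we say that $\sigma$ is \emph{$\epsilon$-optimal} for $p$ if $p(\sigma)\ge\max_{\sigma'\in\Sigma}p(\sigma')-\epsilon$. This property is preserved by convex combinations of vectors $p$.

\begin{prop}
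\label{prop:episode}
Let $m\ge8$ be an integer and $Q=4^{m+3}$. There are a concave differentiable $g:\R^4\to\R$ and a word $\sigma_0\dots\sigma_{K-1}$ of non-idle types, with $K\le Q^5$ and partial sums $n_i=e_{\sigma_0}+\dots+e_{\sigma_{i-1}}$, such that:
\begin{enumerate}[(i)]
\item $\nabla g$ is $\frac1Q$-Lipschitz and $\|\nabla g\|\le Q$;
\item if $i<K$ and $\|n-n_i\|\le Q^2$, then $\sigma_i$ is $10$-optimal for $\nabla g(n)$;
\item $\nabla g$ vanishes within distance $Q^2$ of the segment $[0,n_K]$;
\item for some $i^*<K$, we have $\langle\nabla g(n),e_{\ta_1}\rangle=m-7$ whenever $\|n-n_{i^*}\|\le Q^2$.
\end{enumerate}
\end{prop}
\begin{proof}
Subscripts of $\ta,\tb,u,v$ are read modulo $2$. Let $N_j=4^jQ^4$ and $B_j=16^{j+1}Q^3$, so that $B_j\le N_j/4$ for $j\le m$. We use affine coordinates $u_0,u_1,v_0,v_1$ on $\R^4$ in which adding $e_{\ta_j}$ lowers $u_j$ by one, and adding $e_{\tb_j}$ lowers both $u_j$ and $v_j$ by one. For $1\le j\le m$, let $X_j$ be the point with
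\[
(u_{j-1},u_j,v_{j-1},v_j)=(N_j,\;N_j/2,\;B_{j-1},\;B_j).
\]
The coordinates are normalized so that $X_m$ is the origin of $\R^4$.

\emph{The word.} For $j=m,\dots,1$, start from $X_j$ and play $\tb_j$ exactly $B_j-B_{j-2}$ times. Call this run $j$. Along it, endpoints included,
\begin{equation}
u_{j-1}=N_j,\qquad N_j/4\le u_j\le N_j/2,\qquad v_{j-1}=B_{j-1},\qquad v_j\ge B_{j-2}.
\label{eq:run}
\end{equation}
Then play $\ta_0$ and $\ta_1$ as many times as needed to reach $X_{j-1}$ if $j\ge2$, or to reach $u_0=u_1=0$ if $j=1$. Eq.~\eqref{eq:run} shows that this is possible. Every letter lowers $u_0+u_1$ by one, so $K=3N_m/2\le Q^5$.

\emph{Affine pieces.} Let $f_0=0$ and, for $1\le k\le m$,
\[
f_k=(m-k-6)(u_0+u_1)+10u_{k-1}-N_k\Big(1+\frac{v_{k-1}}{B_{k-1}}\Big).
\]
Let $p_k=-\nabla f_k$, the gradient being taken in the original coordinates. For $k\ge1$,
\[
p_k(\ta_k)=p_k(\tb_k)=m-k-6,\qquad p_k(\ta_{k-1})=m-k+4,\qquad p_k(\tb_{k-1})=m-k+4-4^{-k}Q .
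\]
So $\|p_k\|\le2(m+3)+Q/4\le Q$, and the types $\ta_0$, $\ta_1$ and $\tb_k$ are $10$-optimal for $p_k$. All types are optimal for $p_0=0$.

We claim that
\begin{equation}
\text{along run $j$,}\quad f_j\ge f_k+N_j\quad\text{for all }k\notin\{0,j\}.
\label{eq:margin}
\end{equation}
For $k\ge1$, put $d=j-k$ and $\hat f_k=\big(f_k-(m-j-6)(u_0+u_1)\big)/N_j$. Eq.~\eqref{eq:run} gives $\hat f_j=8$ and
\[
\hat f_k\le\begin{cases}10-4&\text{if }d<0,\\ \frac32d+5-4^{d-2}&\text{if $d>0$ is odd},\\ \frac32d+10-4^{d}&\text{if $d>0$ is even}.\end{cases}
\]
All these bounds are at most $7$, which proves the claim.

At the origin, $f_m=-9N_m+8N_m=-N_m$, and the other $f_k$ with $k\ge1$ are smaller. At $n_K$, we have $f_k\le-N_k$ for $k\ge1$. Thus $f_0$ exceeds all other pieces by at least $Q^4$ on the segment $[0,n_K]$. At $X_1$ we have $f_1\ge8N_1$, so by Eq.~\eqref{eq:margin} $f_1$ exceeds all other pieces there by at least $Q^4$.

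\emph{Smoothing.} Let $-g$ be the Moreau envelope~\citep{moreau} of $\max_kf_k$:
\[
g(n)=-\min_{x\in\R^4}\Big\{\max_{0\le k\le m}f_k(x)+\frac{\|x-n\|^2}{2Q}\Big\}.
\]
It is classical that $g$ is concave and has the $\frac1Q$-Lipschitz gradient $\nabla g(n)=(x-n)/Q$, where $x$ is the minimizer. By the optimality condition for $x$, this gradient is a convex combination of those $p_k$ for which $f_k$ is maximal at $x$. This gives (i) and $\|x-n\|\le Q^2$.

Hence, if $\|n-n'\|\le Q^2$, the combination only involves pieces whose value at $n'$ is within $4Q^3<Q^4$ of the largest. For $n'$ on run $j$, these can only be $f_0$ and $f_j$, which gives (ii) for the letters $\tb_j$. The letters $\ta_0,\ta_1$ are $10$-optimal for every $p_k$, so (ii) holds for them too. For $n'\in[0,n_K]$ only $f_0$ is involved, and for $n'=X_1$ only $f_1$. This gives (iii) and (iv).
\end{proof}

\begin{prop}
\label{prop:glue}
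Fix uniform or FW weights and an infinite set $\mathcal T$ of horizons. There are a concave $\Psi:\R^4\to\R$ with $1$-Lipschitz gradient and types $(\sigma_t)_{t\ge0}$, with $\sigma_0=\sigma_1=\idle$, such that the sequence $z_0=0$, $z_{t+1}=(1-\eta_t)z_t+\eta_te_{\sigma_t}$ satisfies:
\begin{enumerate}[(i)]
\item $\sigma_t$ is $\frac{48}{t+1}$-optimal for $\nabla\Psi(z_t)$, for all $t\ge0$;
\item $\langle\nabla\Psi(z_T),e_{\ta_1}-z_T\rangle\ge\frac{\ln T}{14T}$ for infinitely many $T\in\mathcal T$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $\eta_t=\ell/(t+2)$ with $\ell\in\{1,2\}$. We pick $T_1<T_2<\dots$ in $\mathcal T$. Given $T_j$, let $m_j$ be the largest integer such that $Q_j=4^{m_j+3}$ satisfies $2Q_j^{10}\le T_j$. Take $g_j$, $K_j$ and $i_j^*$ from Prop.~\ref{prop:episode}, and set
\[
S_j=T_j-i_j^*\ge Q_j^{10},\qquad h_j=\ell/S_j .
\]
Note that $h_jQ_j\le2Q_j^{-9}$. By taking each horizon large enough in turn, we ensure that $m_1\ge8$ and
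\[
S_{j+1}\ge4S_j^2,\qquad Q_{j+1}\ge\max(2Q_j,\,K_1+\dots+K_j),\qquad h_{j+1}Q_{j+1}\le h_jQ_j/2 .
\]
The sequence $(\sigma_t)$ spells the $j$-th word at the times $S_j\le t<S_j+K_j$ and is idle otherwise. Define
\[
\Psi(z)=\sum_jh_j^2\big(g_j(z/h_j)-g_j(0)\big),\qquad\text{so that}\qquad\nabla\Psi(z)=\sum_jh_j\nabla g_j(z/h_j).
\]
The second series converges uniformly, and its Lipschitz constant is at most $\sum_j1/Q_j\le1$.

We will use two facts. A step $i<t$ has weight $w_i/W_t\le\ell/(t+1)$ in $z_t$. Also, there are at most $2\sqrt t$ non-idle steps before $t$, since there are at most $Q_j+Q_j^5$ of them if $j$ is the last episode started. We now fix an episode, drop its index, and examine its contribution $h\nabla g(z_t/h)$ to $\nabla\Psi(z_t)$.

\emph{Before the episode ($t<S$).} At most $Q$ non-idle steps have occurred, so $\|z_t/h\|\le QS/(t+1)$. If $t+1\ge S/Q$, the contribution vanishes by Prop.~\ref{prop:episode}(iii). Otherwise, its norm is at most $hQ<\ell/(t+1)$. The numbers $h_jQ_j$ decrease geometrically, so all future episodes together contribute a vector of norm at most $4/(t+1)$.

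\emph{During the episode ($S\le t\le S+K$).} For $S\le i<t$, the number $w_i/(hW_t)$ equals $\frac S{t+1}$ if $\ell=1$ and $\frac{S(i+1)}{t(t+1)}$ if $\ell=2$. In both cases it lies in $[1-2K/S,1]$. Earlier episodes add a vector of norm at most $Q$ to $z_t/h$. Hence
\begin{equation}
\|z_t/h-n_{t-S}\|\le Q+2K^2/S\le Q+2 .
\label{eq:tracking}
\end{equation}

\emph{After the episode ($t\ge S+K$).} Write $z_t=(W_{S+K}/W_t)z_{S+K}+z'$, where $z'$ collects the later episodes. If $t\le4S^2$, then $z'=0$. Otherwise, $\|z'/h\|\le2\sqrt t\,S/(t+1)\le1$. By Eq.~\eqref{eq:tracking}, $z_t/h$ is within $Q+3$ of $[0,n_K]$, so the contribution vanishes.

At an idle time, only future episodes contribute, and every type is $\frac8{t+1}$-optimal. At a non-idle time, Eq.~\eqref{eq:tracking} and Prop.~\ref{prop:episode}(ii) show that the current episode adds at most $10h\le\frac{40}{t+1}$ to this error for $\sigma_t$. This proves (i).

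At the time $T=S+i^*$, we have $\|z_T\|\le4/\sqrt T\le1/Q$ and $h\ge1/T$. By Eq.~\eqref{eq:tracking} and Prop.~\ref{prop:episode}(i) and (iv),
\[
\langle\nabla\Psi(z_T),e_{\ta_1}-z_T\rangle\ge h(m-7)-h-\frac8{T+1}\ge\frac{m-16}T .
\]
Maximality of $m$ gives $\ln T\le\ln2+10(m+4)\ln4$. Since $10\ln4<14$, (ii) holds at $T_j$ for all large $j$.
\end{proof}

It remains to make the prescribed types exact best responses. We view actions as the arcs of a graph and the run as a walk on it. The flow of the walk has an excess only at its current endpoint, so penalizing excesses rewards the arcs that leave this endpoint.

\begin{proof}[Proof of Thm.~\ref{thm:fixed}]
Take $\Psi$ and $(\sigma_t)$ from Prop.~\ref{prop:glue}. The nodes of the graph are the pairs $(\sigma,b)\in\Sigma\times\{0,1\}$ and one more node $x_0$. There are $50$ arcs $(\sigma,b)\to(\sigma',1-b)$, and such an arc has type $\sigma$. There are two more actions, both of type $\idle$: an arc $a_{-1}$ with head $x_0$ and no tail, and the arc $a_0$ from $x_0$ to $(\idle,1)$.

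For $t\ge1$, let $x_t=(\sigma_t,t\bmod2)$ and let $a_t$ be the arc $x_t\to x_{t+1}$. Set $\mu_0=e_{a_{-1}}$ and $\mu_{t+1}=(1-\eta_t)\mu_t+\eta_te_{a_t}$. The linear map $z(\mu)=\sum_a\mu(a)e_{\mathrm{type}(a)}$ satisfies $z(\mu_t)=z_t$.

\emph{The bonus.} For a node $x$, let $y_x(\mu)$ be the mass of the arcs entering $x$ minus the mass of the arcs leaving it. We have $y(\mu_0)=e_{x_0}$. For $t\ge1$,
\[
W_t\,y(\mu_t)=W_0e_{x_0}+\sum_{i=0}^{t-1}w_i(e_{x_{i+1}}-e_{x_i})=\begin{cases}e_{x_t}&\text{for uniform weights},\\ te_{x_t}-\sum_{i=0}^{t-1}e_{x_i}&\text{for FW weights}.\end{cases}
\]
By parity, at most $t/2$ indices $i<t$ have $x_i=x_t$. So in all cases $\frac1{t+1}\le y_{x_t}(\mu_t)\le\frac2{t+1}$, and $y_x(\mu_t)\le0$ for $x\ne x_t$. Define the concave function
\[
\tilde F(\mu)=\Psi(z(\mu))-25\sum_x\big(y_x(\mu)_+\big)^2 .
\]
At $\mu_t$, the second term gives all arcs leaving $x_t$ the same reward, which is at least $\frac{50}{t+1}$. It gives the other actions a nonpositive reward, and all its rewards are at most $\frac{100}{t+1}$ in absolute value. The arcs leaving $x_t$ all have type $\sigma_t$. By Prop.~\ref{prop:glue}(i), they are exactly the actions maximizing $\nabla\tilde F(\mu_t)$. They include $a_t$, which is the only one when $t=0$.

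\emph{Removing ties.} The action $a_0$ is played only once, so $\kappa_t=\mu_t(a_0)=w_0/W_t$ is strictly decreasing for $t\ge1$. For $t\ge1$, the affine function
\[
\Lambda_t(\mu)=\mu(a_0)-\kappa_{t+1}-\tfrac12(\kappa_t-\kappa_{t+1})\mu(a_t)
\]
is positive at $\mu_t$. It is nonpositive at $\mu_0$ and at every $\mu_i$ with $i>t$. Define recursively the positive numbers
\[
\epsilon_t=2^{-t-2}\min(1,\omega_1,\dots,\omega_{t-1}),\qquad\omega_t=\epsilon_t\Lambda_t(\mu_t)(\kappa_t-\kappa_{t+1}),
\]
and let
\[
F(\mu)=\tilde F(\mu)-\sum_{t\ge1}\epsilon_t\big(\Lambda_t(\mu)_+\big)^2 .
\]
This function is concave, and its gradient is $\beta_0$-Lipschitz for an absolute constant $\beta_0$.

The reward at $\mu_0$ is unchanged. At $\mu_t$ with $t\ge1$, the terms of index less than $t$ have zero gradient. The term of index $t$ raises the reward of $a_t$ by $\omega_t$ and raises no other reward. The terms of larger index change each reward by at most $\sum_{i>t}2\epsilon_i\le\omega_t/4$. So $a_t$ is the unique best response to $\mu_t$ for every $t$, and $(\mu_t)$ is the run of FP on $F$.

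\emph{Exploitability.} At $\mu_T$, the rewards of $F$ differ from those of $\Psi\circ z$ by $O(1/T)$. Deviating to any action of type $\ta_1$ and using Prop.~\ref{prop:glue}(ii), we get
\[
\phi_T\ge\frac{\ln T}{14T}-O\Big(\frac1T\Big)\ge\frac{\ln T}{15T}
\]
for infinitely many $T\in\mathcal T$. Multiplying $F$ by $\beta/\beta_0$ does not change the run. As $R^2=2$, the result holds with $c=1/(30\beta_0)$.
\end{proof}

\section{Conclusion}

In monotone potential MFGs with Lipschitz rewards, the worst-case exploitability of discrete-time FP is of order $\ln T/T$. For the FW weights it is asymptotic to $C_F\ln T/T$, and the logarithm already occurs in one finite game. Weights that depend on the horizon remove it. The $O(\ln T/T)$ upper bound for classic FP extends to entropic utilities without smoothing.

Several questions remain. Our leading constant is optimal relative to $C_F$, and we have not determined the best one relative to $\beta R^2$. We did not try to minimize the number of actions in Thm.~\ref{thm:fixed}. Finally, we do not know whether the logarithm is needed in Thm.~\ref{thm:entropy}, or whether some step-size sequence fixed independently of the horizon avoids it in Thm.~\ref{thm:upper}.

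\end{document}
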